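\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}

\title{AsyncFedED Revisited: A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous federated server must use updates that were computed from outdated models. The AsyncFedED algorithm of Wang et al.\ weights such an update by comparing its length with the distance the global model has moved in the meantime. Their main theorem asserts an $\mathcal{O}(1/\sqrt{T})$ rate for non-convex losses with fixed local learning rates. We show that this theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected theorem, which contains an additional error term that cannot be removed. The proof controls staleness and client drift together, by one inequality for the largest local gradient, and needs no drift recursion or variance computation. For a constant local learning rate, the corrected theorem covers the entire original parameter range. It also gives the original inequality, constants included, on an explicit interval of global learning rates, and the rate $\mathcal{O}(1/\sqrt{T})$ when the local rates decrease with $T$.
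\end{abstract}

\section{Introduction}

In \textit{Asynchronous Federated Learning} (AFL) \cite{xie,fedbuff}, slow clients do not hold up the server. The price is that a client evaluates its gradients away from the current global model. It starts from an old model, which causes staleness, and it takes several local steps, which causes drift.

AsyncFedED, due to Wang, Yang, He, Shi and Chen \cite{source}, measures staleness by a ratio of Euclidean distances. Theorem~2 of \cite{source} states that, when this ratio is suitably bounded, a small global learning rate and a long run make the average squared gradient arbitrarily small. The argument passes through three lemmas, a recursion for the drift and a second moment bound for the client update.

\paragraph{Limitations} Two defects stand in the way of simplifying that argument.
\begin{itemize}
\item \textbf{A term is lost in the proof.} The one-step estimate in \cite[Appendix A.4]{source} contains a term $\frac{K\eta_g}{2N}\E[T_2]$, and the bound obtained for $\E[T_2]$ contains both noise levels. These contributions are linear in the global learning rate $\eta_g$. They are missing from the next display, where every noise term is quadratic in $\eta_g$.
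\item \textbf{The statement fails.} Two clients in one dimension, with exact gradients and no staleness, can meet every hypothesis while the average squared gradient stays above a positive constant independent of $\eta_g$ and $T$.
\end{itemize}

\paragraph{Main works and contributions} The theorem therefore has to be corrected before it can be proved.
\begin{itemize}
\item \textbf{Counterexamples.} Theorem 1 shows that a correct bound needs an error term that survives as $\eta_g\to0$. It also shows that the leading term cannot be kept, even up to an absolute constant, without further restricting the local rates.
\item \textbf{A short convergence proof.} Theorem 2 makes these two corrections. Its whole proof is one lemma and one descent step (Appendices \ref{app:lemma} and \ref{app:main}).
\item \textbf{Recovery of the original conclusions.} Corollaries 1--3 treat the original parameter range with a constant local rate, the original inequality with its exact constants, and the $\mathcal{O}(1/\sqrt{T})$ rate.
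\end{itemize}

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:problem} and \ref{sec:algorithm} recall the problem and the algorithm, Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:conclusions} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{Related Works}\label{sec:related}

\paragraph{Asynchronous federated learning} Xie et al.\ \cite{xie} and Nguyen et al.\ \cite{fedbuff} analyze AFL with bounded iteration lag and bounded gradients. Toghani and Uribe \cite{toghani} remove the gradient bound, and theirs is the closest convergence theorem we know. They unroll a second moment recursion for the drift and bound the movement of the server over the delay window separately. They require a bounded lag, which we do not, but they need only mean square bounds on the noise. Wilhelm and Kao \cite{wilhelm} test AsyncFedED experimentally with other distances. We know of no earlier correction or second proof of the theorem in \cite{source}.

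\paragraph{Inexact gradients} Nadiradze et al.\ \cite{elastic} and Cohen et al.\ \cite{cohen} control a stale gradient through the distance between the current iterate and the point where the gradient was computed. We apply that idea to all local iterates at once. Our descent step is a variant of the biased SGD argument of Ajalloeian and Stich \cite{biased}, which extends the non-convex SGD analysis of Ghadimi and Lan \cite{ghadimi}. Bounding a maximum by a fraction of itself is a standard device, familiar from a priori estimates for differential equations. Every estimate we use is derived below.

\paragraph{Bias of local updates} Li et al.\ \cite{li} show that FedAvg with a fixed step size can miss the optimum. Charles and Kone\v{c}n\'y \cite{charles} show that on quadratics it optimizes a surrogate loss determined by the client learning rate, so that decreasing the server rate does not remove the bias. M.~Wang \cite{molly} computes the worst-case bias for strongly convex quadratics. Our first counterexample is this known mechanism, adapted to the hypotheses of \cite{source}.

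\section{Problem Formulation}\label{sec:problem}

There are $m$ clients with losses $f_i:\mathbb{R}^d\to\mathbb{R}$. The global loss $F=\frac1m\sum_{i=1}^m f_i$ has a minimizer $x^*$, and the initial model $x_1$ is fixed. At iteration $t$ the server hears from a client $i=i_t$ that downloaded $x_{t-\tau}$, where $\tau=\tau_t\ge0$, and then computed
\begin{equation}\label{eq:local}
y_0=x_{t-\tau},\qquad g_k=\nabla f_i(y_{k-1};\xi_{i,k}),\qquad y_k=y_{k-1}-\eta_{i,k}\,g_k\qquad(1\le k\le K).
\end{equation}
Here $\xi_{i,k}$ is a mini-batch and $\eta_{i,k}>0$ is a deterministic local learning rate. With a global learning rate $\eta_g>0$, the server sets
\begin{equation}\label{eq:global}
x_{t+1}=x_t+\eta_g\Delta,\qquad \Delta=y_K-y_0=-\sum_{k=1}^K\eta_{i,k}\,g_k .
\end{equation}
As in \cite{source}, the averages $N=\frac1K\sum_k\eta_{i,k}$ and $M=\frac1K\sum_k\eta_{i,k}^2$ are common to all clients. We write
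\[
A_T=\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2,\qquad D=F(x_1)-F(x^*).
\]

\section{Euclidean Distance based Aggregation}\label{sec:algorithm}

\paragraph{Staleness} AsyncFedED assigns to the update $\Delta$ the staleness $\gamma=\|x_t-x_{t-\tau}\|/\|\Delta\|$.

\paragraph{Adaptive parameters} Given hyperparameters $\lambda,\varepsilon,\bar\gamma,\kappa>0$, it uses the global rate $\lambda/(\gamma+\varepsilon)$ and adds $\lfloor(\bar\gamma-\gamma)\kappa\rfloor$ to the client's number of local steps. The theorem of \cite{source} is formulated for one value of $\eta_g$ and one value of $K$, and so are ours. We return to the adaptive global rate in Section \ref{sec:discussions}.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

\paragraph{Assumption 1}(Smoothness). \textit{Each $\nabla f_i$ is $L$-Lipschitz.}

\paragraph{Assumption 2}(Local noise). \textit{At every iteration, $\|g_k-\nabla f_i(y_{k-1})\|\le\sigma_l$ and $\E[g_k-\nabla f_i(y_{k-1})\mid x_t,i]=0$ for all $k$.}

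\paragraph{Assumption 3}(Heterogeneity). \textit{$\|\nabla f_i(x)-\nabla F(x)\|\le\sigma_g$ for all $i$ and $x$.}

\paragraph{Assumption 4}(Staleness). \textit{At every iteration, $\|x_t-x_{t-\tau}\|\le\Gamma\|\Delta\|$.}

\paragraph{Assumption 5}(Participation). \textit{Given $x_t$, the client $i_t$ is uniform on $\{1,\dots,m\}$.}

\medskip
Assumptions 1--4 come from \cite{source}, where the norm bounds are likewise imposed on every mini-batch and every client. Assumption 5 and the conditioning in Assumption 2 make explicit the expectation $\E_{i\in[m]}\E_{\xi_{i,k}}$ used in its proof. The lag may be unbounded and may depend on the client.

\paragraph{Original claim}(\cite[Theorem 2]{source}). \textit{Suppose that}
\begin{equation}\label{eq:conditions}
\eta_{i,k}^2\le\frac1{6(2k+1)kL^2},\qquad
\Gamma^2<\frac{3}{12K^2L^2M+K\ln(K+1)},\qquad
\eta_g\le\frac1{KNL},
\end{equation}
\textit{and put $\Theta=1-\Gamma^2\big(\frac13K\ln(K+1)+4K^2L^2M\big)\in(0,1]$. Then}
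\begin{equation}\label{eq:claim}
A_T\le R_T:=\frac{2D}{\eta_gKNT}+\frac{\eta_g}{N}\left(\frac{\ln(K+1)+4K}{72L\Theta}\sigma_l^2+\frac{3\ln(K+1)+4K}{18L\Theta}\sigma_g^2\right),
\end{equation}
\textit{and for $\eta_g$ of order $1/\sqrt{KNT}$,}
\begin{equation}\label{eq:claimrate}
A_T\le\mathcal{O}\Big(\frac{D}{\sqrt{KNT}}\Big)+\mathcal{O}\Big(\frac{\sigma_l^2+\sigma_g^2}{(KN)^{3/2}\sqrt T\,\Theta}\Big).
\end{equation}

\subsection{Theoretical Results}

Our bounds involve the total noise $\sigma$, the normalized server step $\alpha$, and one parameter $\rho$ for staleness and drift together:
\[
\sigma=\sigma_l+\sigma_g,\qquad \alpha=\eta_gKNL,\qquad
\rho=L\Big(\Gamma KN+\max_i\sum_{k=1}^{K-1}\eta_{i,k}\Big)\le(1+\Gamma)KNL .
\]

\paragraph{Theorem 1}(Failure of the original claim). \textit{There are instances with $d=L=1$, $\sigma_l=\Gamma=0$ and non-convex losses that satisfy Assumptions 1--5 and \eqref{eq:conditions} and behave as follows.}
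\begin{itemize}
\item[(a)] \textit{For each $\eta\in(0,\frac18]$ there is one with $m=K=2$, $\eta_{i,k}=\eta$ and $\sigma_g=\frac32$ such that
\[
A_T\ge\frac{\eta^2}{64}=\frac{\rho^2\sigma^2}{144}\qquad\text{for all $T$ and all }\eta_g\le\frac1{KNL}.
\]
Thus \eqref{eq:claimrate} fails. Inequality \eqref{eq:claim} fails whenever $\eta_g\le\eta^3/200$ and $T\ge2/(\eta\eta_g)$.}
\item[(b)] \textit{There is one with $m=1$ and $\sigma_g=0$ such that, for every $K\ge2$, all local rates allowed by \eqref{eq:conditions}, and $\eta_g=1/(KNL)$,
\[
\lim_{T\to\infty}A_T/R_T>\max\{1,\,KNL/2\}.
\]
Conditions \eqref{eq:conditions} allow $KNL$ to be arbitrarily large.}
\end{itemize}
\begin{proof} See Appendix \ref{app:counter}. \end{proof}

\paragraph{Theorem 2}(Corrected convergence result). \textit{Under Assumptions 1--5, if $\rho<\frac12$ and $\eta_g\le1/(KNL)$, then for every $T\ge1$,}
\begin{equation}\label{eq:main}
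A_T\le\frac{2}{3-\alpha}\left[\frac{1-\rho}{1-2\rho}\cdot\frac{2D}{\eta_gKNT}+\frac{\alpha+2\rho^2}{(1-2\rho)^2}\,\sigma^2\right].
\end{equation}
\begin{proof} See Appendices \ref{app:lemma} and \ref{app:main}. \end{proof}

Assumptions 1--5 remain in force in the three corollaries, which are proved in Appendix \ref{app:cor}.

\paragraph{Corollary 1}(The original parameter range). \textit{If all $\eta_{i,k}$ are equal, then \eqref{eq:conditions} implies $\rho\le\sqrt3/4$, and hence
\[
A_T\le\frac{9D}{\eta_gKNT}+56\,(\alpha+2\rho^2)\,\sigma^2 .
\]
If moreover $\eta_g=1/\sqrt{KNT}$, then \eqref{eq:claimrate} holds once $\mathcal{O}(\rho^2\sigma^2)$ is added to its right side.}

\paragraph{Corollary 2}(The original inequality). \textit{Suppose that \eqref{eq:conditions} holds, that $LN\le\frac1{11}$, and that
\begin{equation}\label{eq:window}
240\,(\rho LN)^2\le\eta_gKNL\le1-4\rho .
\end{equation}
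Then \eqref{eq:claim} holds exactly as written.}

\paragraph{Corollary 3}(Convergence rate). \textit{For any $\Gamma$ and $K$, if $(1+\Gamma)KNL\le\frac14T^{-1/4}$ and $\eta_g=1/(KNL\sqrt T)$, then $A_T\le(4LD+5\sigma^2)/\sqrt T$.}

\subsection{Discussions}\label{sec:discussions}

\paragraph{Necessity of the changes} By Theorem 1(a), the term $\rho^2\sigma^2$ in \eqref{eq:main} cannot be replaced by $o(\rho^2)\sigma^2$. In that example \eqref{eq:claim} fails for large $T$ once $\alpha\le(\rho LN)^2/100$, so for $K=2$ the lower end of \eqref{eq:window} is sharp up to a constant. By Theorem 1(b), the upper end cannot be raised to $1$, and no absolute constant in front of $D/(\eta_gKNT)$ works throughout \eqref{eq:conditions}. Both examples have $\gamma=0$ at every iteration. They are therefore also runs of the fully adaptive algorithm, with $\lambda/\varepsilon=\eta_g$ and $\bar\gamma\kappa<1$.

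\paragraph{Adaptive global learning rate} If the server uses the rate $\lambda/(\gamma+\varepsilon)$, Theorem 2 holds with $\eta_g=\lambda/\varepsilon$ and with $\rho+\Gamma/\varepsilon$ in place of $\rho$ (Appendix \ref{app:ext}).

\paragraph{Arbitrary participation} Assumption 5 is an idealization. Unequal client speeds can violate it, and discarding stale updates can also bias the local noise. If we drop both Assumption 5 and the mean zero condition in Assumption 2, the remaining hypotheses of Theorem 2 still give, on every sample path,
\begin{equation}\label{eq:pathwise}
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\frac{1-\rho}{1-2\rho}\cdot\frac{2D}{\eta_gKNT}+\frac{\sigma^2}{(1-2\rho)^2}.
\end{equation}
This is also proved in Appendix \ref{app:ext}.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem stated for AsyncFedED omits the bias caused by local steps and is false. Once that bias is included, a bound follows from a single estimate on the largest local gradient and a descent step. Two cases are not covered here. One is the part of \eqref{eq:conditions} in which the local rates vary and $\rho\ge\frac12$. Some restriction is needed there, but we do not claim that $\frac12$ is the best threshold. The other is a number of local steps that changes during training, which the original theorem does not treat either.

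\appendix

\section{Proof details}\label{app:proofs}

In Appendices \ref{app:lemma} and \ref{app:main} we assume the hypotheses of Theorem 2. Fix an iteration $t$ and put
\[
u=\|\nabla F(x_t)\|,\qquad \beta=\frac{\rho}{1-\rho}<1,\qquad B=\beta(u+\sigma),\qquad
e=\sum_{k=1}^K\frac{\eta_{i,k}}{KN}\big(g_k-\nabla F(x_t)\big).
\]
The weights $\eta_{i,k}/(KN)$ sum to one, so \eqref{eq:global} reads $x_{t+1}=x_t-\frac{\alpha}{L}(\nabla F(x_t)+e)$.

\subsection{Auxiliary lemma}\label{app:lemma}

\paragraph{Lemma 1} \textit{We have $\|e\|\le\sigma+B$ and $\|\E[e\mid x_t]\|\le B$.}
\begin{proof}
Write $g_k-\nabla F(x_t)=\zeta_k+b_k$, where
\[
\zeta_k=\big(g_k-\nabla f_i(y_{k-1})\big)+\big(\nabla f_i(x_t)-\nabla F(x_t)\big),\qquad
b_k=\nabla f_i(y_{k-1})-\nabla f_i(x_t).
\]
By Assumptions 2, 3 and 5, $\|\zeta_k\|\le\sigma$ and the weighted average of the $\zeta_k$ has mean zero given $x_t$. It remains to show that $\|b_k\|\le B$. Let $G=\max_k\|g_k\|$, so that $\|\Delta\|\le KNG$. By Assumptions 1 and 4,
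\[
\|b_k\|\le L\big(\|x_t-y_0\|+\|y_0-y_{k-1}\|\big)\le L\Big(\Gamma KN+\sum_{j<k}\eta_{i,j}\Big)G\le\rho G .
\]
Hence $G\le u+\sigma+\rho G$, which gives $\rho G\le B$.
\end{proof}

By induction, the lemma bounds each $\|x_t\|$ by a deterministic constant, so all expectations below are finite.

\subsection{Proof of Theorem 2}\label{app:main}

Since $\nabla F$ is $L$-Lipschitz,
\begin{equation}\label{eq:descent}
\begin{aligned}
\frac{2L}{\alpha}\big(F(x_{t+1})-F(x_t)\big)
&\le-2\langle\nabla F(x_t),\nabla F(x_t)+e\rangle+\alpha\|\nabla F(x_t)+e\|^2\\
&=(1-\alpha)\underbrace{\big(-2u^2-2\langle\nabla F(x_t),e\rangle\big)}_{Q_0}+\alpha\underbrace{\big(\|e\|^2-u^2\big)}_{Q_1}.
\end{aligned}
\end{equation}
Lemma 1 gives
\begin{subequations}
\begin{align}
\E[Q_0\mid x_t]&\le-2(1-\beta)u^2+2\beta u\sigma\le-\frac32(1-\beta)u^2+\frac{2\beta^2\sigma^2}{1-\beta},\label{eq:Q0}\\
Q_1&\le\big(\beta u+(1+\beta)\sigma\big)^2-u^2\le-(1-\beta)u^2+\frac{(1+\beta)^2\sigma^2}{1-\beta},\label{eq:Q1}
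\end{align}
\end{subequations}
where the last step in \eqref{eq:Q0} is the AM--GM inequality, and the last step in \eqref{eq:Q1} is the convexity bound $(\beta u+c)^2\le\beta u^2+c^2/(1-\beta)$. As $0<\alpha\le1$, we may insert both into \eqref{eq:descent}. Take expectations, average over $t=1,\dots,T$, and use $F(x_{T+1})\ge F(x^*)$:
\[
\frac{3-\alpha}{2}(1-\beta)A_T\le\frac{2LD}{\alpha T}+\frac{2\beta^2+\alpha(1+\beta)^2}{1-\beta}\,\sigma^2 .
\]
Substituting $\beta=\rho/(1-\rho)$ gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem 1}\label{app:counter}

Let $\phi(x)=x$ for $|x|\le2$ and $\phi(x)=4/x$ otherwise. This function is $1$-Lipschitz, satisfies $|\phi|\le2$, has the sign of $x$, and is not monotone. In both examples the gradients are exact, $\tau_t=0$, and the clients are drawn independently and uniformly. Thus $\sigma_l=\Gamma=0$ and $\Theta=1$.

\paragraph{Part (a)} Define the two losses by
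\[
f_1'=\phi-1,\qquad f_2'=\tfrac12\phi+1,\qquad\text{so that}\qquad F'=\tfrac34\phi .
\]
They are $1$-smooth and non-convex, $x^*=0$, and $|f_i'-F'|=|1-\phi/4|\le\frac32$. The first condition in \eqref{eq:conditions} holds because $\eta^2\le\frac1{64}<\frac1{60}$.

On $[-2,1]$ we have $f_1'(x)=x-1$ and $f_2'(x)=\frac12(x+2)$. Two local steps from $x\in(-2,1)$ stay in this interval and produce
\[
\Delta=-q_1(x-1)\ \text{ for client 1},\qquad \Delta=-q_2(x+2)\ \text{ for client 2},
\]
where $q_1=2\eta-\eta^2$ and $q_2=\eta-\eta^2/4$. Since $0<\eta_gq_i<2\eta\eta_g\le1$, the global model also stays in $(-2,1)$. In particular $\Delta\ne0$ and $\gamma=0$. Start at
\[
x_1=\frac{q_1-2q_2}{q_1+q_2}=-\frac{2\eta}{12-5\eta}.
\]
Then $\E[x_{t+1}\mid x_t]=x_t-\frac12\eta_g(q_1+q_2)(x_t-x_1)$, so $\E x_t=x_1$ for all $t$. By Jensen's inequality and $|x_1|\ge\eta/6$,
\[
\E\,F'(x_t)^2=\tfrac9{16}\,\E x_t^2\ge\tfrac9{16}\,x_1^2\ge\frac{\eta^2}{64}.
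\]
Here $\rho=\eta$ and $\sigma=\frac32$, which proves the lower bound. On the other hand, $|x_1|\le2\eta/11$ gives $D=\frac38x_1^2<\eta^2/64$. If $\eta_g\le\eta^3/200$ and $T\ge2/(\eta\eta_g)$, then
\[
R_T=\frac{D}{\eta\eta_gT}+\frac{3\ln3+8}{8}\cdot\frac{\eta_g}{\eta}
<\frac{\eta^2}{128}+\frac32\cdot\frac{\eta^2}{200}<\frac{\eta^2}{64}\le A_T .
\]

\paragraph{Part (b)} Take one client with $F'=\phi$ and $x_1=1$, so that $D=\frac12$. Put $a=KN$ and $q=1-\prod_k(1-\eta_{1,k})$. Since $K\ge2$, we have $0<q<\min\{1,a\}$. With $\eta_g=1/a$, all iterates lie in $(0,1]$, $x_{t+1}=(1-q/a)x_t$, and $R_T=1/T$. Therefore
\[
\lim_{T\to\infty}\frac{A_T}{R_T}=\sum_{s=0}^\infty\Big(1-\frac qa\Big)^{2s}=\frac{a^2}{q(2a-q)}>\max\Big\{1,\frac a2\Big\}.
\]
For the admissible rates $\eta_{1,k}=1/\sqrt{6k(2k+1)}$, the sum $a$ tends to infinity with $K$. \qed

\subsection{Proof of Corollaries 1--3}\label{app:cor}

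Write $\ell=LN$.

\paragraph{Corollary 1} Here $L^2M=\ell^2\le1/(6K(2K+1))$ and $\rho=\Gamma K\ell+(K-1)\ell$. The condition on $\Gamma$ gives
\[
(\Gamma K\ell)^2<\frac1{4+\ln(K+1)/(3K\ell^2)}\le\frac1{4+2(2K+1)\ln(K+1)}\le\frac1{6K}.
\]
For the last step, use $\ln(K+1)\ge\frac{2K}{K+2}$ and $4+\frac{4K(2K+1)}{K+2}-6K=\frac{2(K-1)^2+6}{K+2}>0$. Also $K\ell\le1/\sqrt{12}$. With $z=K^{-1/2}$ we obtain
\[
\rho\le\frac{\sqrt2\,z+1-z^2}{\sqrt{12}}\le\frac{3/2}{\sqrt{12}}=\frac{\sqrt3}{4}.
\]
Then $2(1-\rho)/(1-2\rho)<9$, $(1-2\rho)^{-2}<56$ and $2/(3-\alpha)\le1$, so \eqref{eq:main} gives the stated bound. If $\eta_g=1/\sqrt{KNT}$, then $\alpha=(K\ell)^2/\big(L(KN)^{3/2}\sqrt T\big)$. The last assertion follows from $K\ell\le1$, $\Theta\le1$ and $\sigma^2\le2(\sigma_l^2+\sigma_g^2)$, with $L$ absorbed in the $\mathcal{O}$ as it is in \eqref{eq:claimrate}. \qed

\paragraph{Corollary 2} From $0<\alpha\le1-4\rho$ we get $\rho<\frac14$ and $(3-\alpha)(1-2\rho)\ge2-8\rho^2\ge2(1-\rho)$. Hence \eqref{eq:main} gives
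\[
A_T-\frac{2D}{\eta_gKNT}\le\frac{(\alpha+2\rho^2)\sigma^2}{(1-\rho)(1-2\rho)}\le\frac83(\alpha+2\rho^2)\sigma^2
\le\frac{2\alpha\sigma^2}{45\ell^2}\le\frac{\eta_g}{N}\cdot\frac{K(\sigma_l^2+4\sigma_g^2)}{18L}.
\]
The third inequality holds because $\alpha$ and $2\rho^2$ are each at most $\alpha/(120\ell^2)$. The fourth uses the Cauchy--Schwarz bound $\sigma^2\le\frac54(\sigma_l^2+4\sigma_g^2)$. Since $0<\Theta\le1$, the last expression is at most the noise term of $R_T$. \qed

\paragraph{Corollary 3} Insert $\alpha=T^{-1/2}$, $\rho\le\frac14$ and $2\rho^2\le\frac18T^{-1/2}$ into \eqref{eq:main}. \qed

\subsection{Proof of the extensions in Section \ref{sec:discussions}}\label{app:ext}

The adaptive rate equals $(1-\delta)\lambda/\varepsilon$, where $\delta=\gamma/(\gamma+\varepsilon)\in[0,\Gamma/\varepsilon]$. In the definition of $e$, replace $g_k$ by $(1-\delta)g_k$. This replaces $b_k$ by $b_k-\delta g_k$, whose norm is at most $\rho'G$ with $\rho'=\rho+\Gamma/\varepsilon$. We still have $G\le u+\sigma+\rho'G$. So if $\rho'<\frac12$, Lemma 1 and Theorem 2 hold with $\rho'$ in place of $\rho$.

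For \eqref{eq:pathwise}, note that $Q_1-Q_0=\|\nabla F(x_t)+e\|^2\ge0$, so the right side of \eqref{eq:descent} is at most $Q_1$. The bound $\|e\|\le\sigma+B$, and with it \eqref{eq:Q1}, uses no expectation. Summing over $t$ gives \eqref{eq:pathwise}. \qed

\end{document}
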